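# Sharp Limits of the Projection Hestenes–Stiefel Method and Other Derivative-Free Methods for Monotone Equations with Relative Errors

Claude

*Autonomous unpublished manuscript*

**Abstract:** Derivative-free methods for monotone equations use only function values, and computed values carry errors. In this paper, we determine how far the convergence theorem of Awwal et al. for the projection Hestenes–Stiefel method with spectral parameter (HSS) extends to values with relative error at most $\delta\in(0,1)$. The mapping is monotone and $L$-Lipschitz continuous, and a solution lies within distance $R$ of the starting point. For fixed parameters, fixed $R$, fixed sufficiently large $L$ and $\delta\to0$, the smallest tolerance that HSS is guaranteed to meet under a convex constraint has exact order $\delta^{r/(r+1)}$, where $r$ is the parameter of its line search. With constraints allowed, no method whose number of evaluations is independent of the dimension can guarantee a residual below $\delta LR/2$. Without constraints, we give an explicit method which uses $L$ and $\delta$ and reaches the residual $O(LRN^{-p}\log^4N)$ in $N$ evaluations, where $p=\frac2\pi\arccos\delta$ and the constant depends only on $\delta$. In sufficiently high dimension, no deterministic or randomized method improves the exponent $p$.

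**Keywords:** nonlinear monotone equations; projection method; line search; relative error; lower complexity bound

**MSC:** 65K05; 90C56; 90C60; 47H05

## 1. Introduction

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm. Given a nonempty closed convex set $D\subseteq\mathbb R^n$ and a monotone, $L$-Lipschitz continuous mapping $F:\mathbb R^n\to\mathbb R^n$, we look for $\hat x\in D$ with

$$F(\hat x)=0.\tag{1}$$

Such equations arise as optimality conditions of convex minimization and saddle point problems. The values of $F$ may come from an inner solver, from finite differences or from low-precision arithmetic. A standard model for this is that an evaluation at $x$ returns a vector $g$ with

$$\|g-F(x)\|\le\delta\|F(x)\|,\qquad 0<\delta<1.\tag{2}$$

These errors neither create nor remove zeros, so one may hope that (1) can still be solved to any accuracy.

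Many matrix-free methods for (1) use the hyperplane projection of Solodov and Svaiter [1]. Zhang and Zhou [2] combined it with a spectral gradient direction. Awwal et al. [3] combined it with a Hestenes–Stiefel-like direction and a line search containing the factor $\|F\|^{1/r}$. They proved that the resulting HSS method converges whenever (1) is solvable. Later developments include Anderson acceleration by Jin et al. [4] and the spectral methods of Hamiss et al. [5]. In these works, the separating hyperplane is built from an exact value of $F$.

For exact values and $D=\mathbb R^n$, Diakonikolas [6] obtained the residual $LR/N$ after $N$ evaluations up to a logarithm, where $R$ bounds the initial distance to a solution. Yoon and Ryu [7] removed the logarithm and gave a matching lower bound. Lessard et al. [8] studied the model (2) for gradients of strongly convex functions. Closest to our work, Vasin et al. [9] studied it for gradient descent–ascent and the extragradient method on strongly monotone problems. The error levels that they show to be admissible tend to zero as the condition number grows. We know of no earlier dimension-free residual bound that tends to zero, at a fixed $\delta>0$, on the whole monotone Lipschitz class.

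Motivated by this gap, we ask how much of Theorem 1 of [3] survives under (2), both for HSS and for any method that might replace it. We prove the following.

1. For fixed parameters and $R$, fixed sufficiently large $L$ and $\delta\to0$, the worst-case attainable residual of HSS on constrained problems has exact order $\delta^{r/(r+1)}$ (Theorems 1 and 3).
2. On constrained problems, no method can guarantee a residual below $\delta LR/2$ with a dimension-free number of evaluations (Theorem 4). HSS attains the order $\delta$ if the factor $\|F\|^{1/r}$ is removed.
3. On unconstrained problems, HSS can still fail (Proposition 1), but every $\delta<1$ can be tolerated by another method. Up to constants depending on $\delta$ and a factor $\log^4N$, the best dimension-free residual after $N$ evaluations is (Theorems 2 and 5)

$$LR\,N^{-p},\qquad p=p(\delta)=\frac2\pi\arccos\delta .\tag{3}$$

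For example, $\delta=1/2$ changes the optimal exponent from $1$ to $2/3$. Corollary 1 gives the corresponding result for strongly monotone mappings.

Several tools are borrowed. The new method is a Mann iteration [10] anchored at the starting point, as in Halpern's method [11], and its weights are those of a discretized fractional derivative [12]. Matignon [13] showed that linear fractional systems are stable in a sector wider than a half-plane. Our summation of monotonicity inequalities is a symmetric Zames–Falb multiplier [14], in the spirit of [8]. The lower bound uses the reduction to polynomials of Nemirovsky [15], complex-analytic estimates of the kind described in [16,17], and random embeddings as in [18].

Section 2 states the algorithms and proves the upper bounds. Section 3 contains the lower bounds, and Section 4 concludes.

## 2. Algorithms with Inexact Function Values and Their Convergence Analysis

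**Definition 1.** *A mapping $F:\mathbb R^n\to\mathbb R^n$ is*

*(i) monotone if $\langle F(x)-F(y),x-y\rangle\ge0$ for all $x,y$, and $\mu$-strongly monotone if this inner product is at least $\mu\|x-y\|^2$;*

*(ii) $L$-Lipschitz continuous if $\|F(x)-F(y)\|\le L\|x-y\|$ for all $x,y$.*

**Definition 2.** *A $\delta$-oracle answers each query $x\in\mathbb R^n$ with a vector $g$ satisfying (2). The answer may depend on earlier queries. A method with $N$ evaluations is given $n,D,x_0,L,R,\delta$, makes $N$ queries and returns a point $\bar x\in D$. Its queries and output are measurable functions of the earlier answers and a random seed.*

We first recall the method of [3], with oracle answers in place of exact values.

---

**Algorithm 1: HSS with inexact values.**

**Input:** $x_0\in D$, $0<\kappa\le1$, $a>0$, $\sigma,\varrho\in(0,1)$, $r\ge1$, $Tol\ge0$. Set $k=0$.

**Step 1:** Obtain the answer $g_k$ at $x_k$. Stop if $\|g_k\|\le Tol$.

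**Step 2:** Put $d_0=-g_0$. For $k\ge1$, put $d_k=-v_kg_k+\max\{\beta_k,0\}d_{k-1}$, where

$$v_k=\frac{\|s_{k-1}\|^2}{\langle\gamma_{k-1},s_{k-1}\rangle},\qquad \beta_k=\left(\frac1{\|d_{k-1}\|^2}-\frac{\|\gamma_{k-1}\|^2}{\langle\gamma_{k-1},d_{k-1}\rangle^2}\right)\langle g_k,d_{k-1}\rangle .$$

**Step 3:** Let $\alpha_k$ be the first $\alpha\in\{\kappa,\kappa\varrho,\kappa\varrho^2,\dots\}$ for which the answer $g$ at $x_k+\alpha d_k$ satisfies

$$-\langle g,d_k\rangle\ge\sigma\alpha\|d_k\|^2\|g\|^{1/r}.\tag{4}$$

Call this answer $\bar g_k$. Put $s_k=\alpha_kd_k$, $w_{k+1}=x_k+s_k$ and $\gamma_k=\bar g_k-g_k+as_k$.

**Step 4:** Stop if $w_{k+1}\in D$ and $\|\bar g_k\|\le Tol$. Otherwise, with $P_D$ the projection onto $D$, put

$$n_k=\bar g_k/\|\bar g_k\|,\qquad\lambda_k=-\langle n_k,s_k\rangle,\qquad x_{k+1}=P_D(x_k-\lambda_kn_k).$$

**Step 5:** Increase $k$ by one and return to Step 1.

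---

**Remark 1.** *A trial point outside $D$ with answer $g=0$ is rejected, since Step 4 would be undefined there. We also allow $r=\infty$, reading both $\|g\|^{1/r}$ and $r/(r+1)$ as $1$. Then (4) is the line search of [2].*

Let $\vartheta_k$ be the angle between $\gamma_k$ and $s_k$. If $\langle\gamma_{k-1},s_{k-1}\rangle>0$, then $\beta_k=-\tan^2\vartheta_{k-1}\,\langle g_k,d_{k-1}\rangle/\|d_{k-1}\|^2$, and hence

$$-\langle g_k,d_k\rangle\ge v_k\|g_k\|^2,\qquad\|d_k\|\le(v_k+\tan^2\vartheta_{k-1})\|g_k\|.\tag{5}$$

An error in $\bar g_k$ tilts the hyperplane in Step 4, which may then fail to separate $x_k$ from the solutions. Our second algorithm uses no hyperplanes. It averages all earlier forward steps with slowly decaying weights.

---

**Algorithm 2: Fractional averaging for $D=\mathbb R^n$.**

**Input:** $x_0$, $L$, $\delta\in(0,1)$, $N\ge3$.

**Step 1:** With $p(\cdot)$ as in (3), put

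$$m=\frac{1-\delta}{16\log N},\qquad h=\frac mL,\qquad t=\frac{4\log N}{mN},\qquad\nu=p(\delta+8m).$$

If $t\ge1$, return $\bar x=x_0$.

**Step 2:** Put $b_1=\nu(1-t)$ and $b_{j+1}=(1-t)\frac{j-\nu}{j+1}b_j$ for $j\ge1$.

**Step 3:** For $k=0,\dots,N-1$, compute

$$x_k=x_0+\sum_{j=1}^kb_j(y_{k-j}-x_0),\qquad y_k=x_k-hg_k,\tag{6}$$

where $g_k$ is the answer at $x_k$.

**Step 4:** Return a point $\bar x=x_k$ with smallest $\|g_k\|$.

---

Since $0<\nu<1$, the weights $b_j$ are positive. By the binomial series,

$$\Psi(z):=(1-(1-t)z)^\nu=1-\sum_{j\ge1}b_jz^j,\qquad|z|\le\frac1{1-t}.\tag{7}$$

In particular, $\sum_jb_j=1-t^\nu$, so $x_k$ is a convex combination of $x_0,y_0,\dots,y_{k-1}$.

**Assumption 1.** *The following conditions hold.*

*(i) Problem (1) has a solution $\hat x\in D$ with $\|x_0-\hat x\|\le R$.*

*(ii) The mapping $F$ is monotone and $L$-Lipschitz continuous, and it is evaluated by a $\delta$-oracle.*

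The first lemma measures the effect of the error on a projection step.

**Lemma 1.** *Under Assumption 1, every completed iteration of Algorithm 1 satisfies*

$$\|x_{k+1}-\hat x\|^2\le\|x_k-\hat x\|^2-\lambda_k\big(\lambda_k-2\delta\|w_{k+1}-\hat x\|\big).$$

**Proof of Lemma 1.** By (4), $\lambda_k>0$. Since $\langle n_k,x_k-\hat x\rangle=\lambda_k+\langle n_k,w_{k+1}-\hat x\rangle$, we have

$$\|x_k-\lambda_kn_k-\hat x\|^2=\|x_k-\hat x\|^2-\lambda_k^2-2\lambda_k\langle n_k,w_{k+1}-\hat x\rangle.\tag{8}$$

By (2), the angle between $n_k$ and $F(w_{k+1})$ is at most $\arcsin\delta$. By monotonicity, the angle between $F(w_{k+1})$ and $w_{k+1}-\hat x$ is at most $\pi/2$. Therefore $\langle n_k,w_{k+1}-\hat x\rangle\ge-\delta\|w_{k+1}-\hat x\|$. The claim follows because $P_D$ is nonexpansive. □

**Theorem 1.** *Fix $L,R,\kappa,a,\sigma,\varrho$ and $r\in[1,\infty]$. There are $\delta_0,C>0$, depending only on these numbers, with the following property. If Assumption 1 holds, $\delta\le\delta_0$ and $Tol\ge C\delta^{r/(r+1)}$, then Algorithm 1 is well defined and stops, within $C\delta^{-2}$ evaluations, at a point $x\in D$ with $\|F(x)\|\le2\,Tol$.*

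**Proof of Theorem 1.** Let $\delta\le1/2$, and put

$$c_1=\min\Big\{1,\frac1{L+2a}\Big\},\qquad c_2=\frac2a+\frac{4(L+2a)^2}{a^2},\qquad c_3=2(2+Lc_2).$$

We show by induction that, until the algorithm stops,

$$\|x_k-\hat x\|\le R,\qquad-\langle g_k,d_k\rangle\ge c_1\|g_k\|^2,\qquad\|d_k\|\le c_2\|g_k\|.\tag{9}$$

This holds for $k=0$. Assume it for $k$. By (2), $\|F(x_k)\|\le2\|g_k\|$ and $\|g_k\|\le2LR$. At a trial point $w=x_k+\alpha d_k$ we have $\|F(w)\|\le(2+Lc_2)\|g_k\|$. Thus its answer $g$ satisfies

$$\|g\|\le c_3\|g_k\|,\qquad\|g-g_k-(F(w)-F(x_k))\|\le c_3\delta\|g_k\|.\tag{10}$$

The left side of (4) is therefore at least $(c_1-\alpha Lc_2^2-c_2c_3\delta)\|g_k\|^2$. The right side is at most $\sigma\alpha c_2^2(2c_3LR)^{1/r}\|g_k\|^2$. If $c_2c_3\delta\le c_1/2$, every $\alpha$ below a positive constant is accepted. Hence $\alpha_k\ge c_4$ for some $c_4>0$ independent of $\delta$. It follows that each iteration uses a bounded number of evaluations, and that $\|s_k\|\ge c_1c_4\|g_k\|$.

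Choose $\delta_0$ so that also $c_3\delta_0\le ac_1c_4/2$. Then (10) and Assumption 1 give

$$\langle\gamma_k,s_k\rangle\ge\tfrac a2\|s_k\|^2,\qquad\|\gamma_k\|\le(L+2a)\|s_k\|.$$

By (5), the last two inequalities in (9) hold for $k+1$.

Next, (4), (10) and $1/r\le1$ give, for a constant $c_5>0$,

$$\lambda_k\ge\sigma\|s_k\|^2\|\bar g_k\|^{1/r-1}\ge c_5\|g_k\|^{1+1/r}\ge c_5\,Tol^{1+1/r}.$$

Moreover, $\|w_{k+1}-\hat x\|\le c_6:=R(1+2Lc_2)$. For large $C$ we thus have $\lambda_k\ge4c_6\delta$, and Lemma 1 yields

$$\|x_{k+1}-\hat x\|^2\le\|x_k-\hat x\|^2-8c_6^2\delta^2 .$$

This closes the induction and bounds the number of completed iterations by $R^2/(8c_6^2\delta^2)$. The bound on the final residual follows from (2). □

We turn to Algorithm 2. On the Hilbert space $\ell^2(\mathbb Z;\mathbb R^n)$, define

$$(T\mathbf y)_k=\mathbf y_k-\sum_{j\ge1}b_j\mathbf y_{k-j},\qquad S=\tfrac12(T+T^*),$$

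and put $\chi=\cos(\nu\pi/2)=\delta+8m$. The next lemma is the source of the exponent (3).

**Lemma 2.** *Let $t<1$. Then $T$ is invertible and $\|T^{-1}\|\le t^{-\nu}$. If $\|\mathbf u-\mathbf f\|\le\delta'\|\mathbf f\|$ with $\delta'\le\chi$, then*

$$\langle\mathbf f,ST^{-1}\mathbf u\rangle\ge\chi(\chi-\delta')\|\mathbf f\|^2 .$$

**Proof of Lemma 2.** The Fourier transform turns $T$ into multiplication by $\Psi(z)$ on $|z|=1$. There $\operatorname{Re}(1-(1-t)z)\ge t$. Hence $|\Psi|\ge t^\nu$, and $\psi=\arg\Psi$ satisfies $|\psi|\le\nu\pi/2$.

The operator $W=ST^{-1}$ has symbol $e^{-i\psi}\cos\psi$. Both its real part and its squared modulus equal $\cos^2\psi\ge\chi^2$. By Plancherel's theorem, $\langle\mathbf f,W\mathbf f\rangle=\|W^*\mathbf f\|^2\ge\chi^2\|\mathbf f\|^2$. Therefore

$$\langle\mathbf f,W\mathbf u\rangle=\|W^*\mathbf f\|^2+\langle W^*\mathbf f,\mathbf u-\mathbf f\rangle\ge\|W^*\mathbf f\|\big(\|W^*\mathbf f\|-\delta'\|\mathbf f\|\big)\ge\chi(\chi-\delta')\|\mathbf f\|^2.\qquad\square$$

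**Theorem 2.** *Let Assumption 1 hold with $D=\mathbb R^n$ and any $\delta\in(0,1)$. For every $N\ge3$, the output of Algorithm 2 satisfies*

$$\|F(\bar x)\|\le C_\delta\,LR\,N^{-p}\log^4N,\qquad C_\delta=\frac{5\cdot10^5}{\delta(1-\delta)^4}.\tag{11}$$

**Proof of Theorem 2.** If $t\ge1$, then $\|F(x_0)\|\le tLR$, which implies (11). Let $t<1$, and translate so that $x_0=0$. Note that $m\le1/16$ and $\chi\le(1+\delta)/2$.

*Step 1: extension of the run.* Put $f_k=F(y_k)$. For $k<N$ we have $\|f_k-F(x_k)\|\le m\|g_k\|\le2m\|F(x_k)\|$. Consequently,

$$\|F(x_k)\|\le\frac{\|f_k\|}{1-2m},\qquad\|g_k-f_k\|\le\frac{\delta+2m}{1-2m}\|f_k\|\le(\delta+4m)\|f_k\|.\tag{12}$$

For the analysis only, we continue the run for $k\ge N$. Define $x_k$ by (6), let $y_k$ solve $y_k+hF(y_k)=x_k$, and put $g_k=f_k=F(y_k)$. The solution exists by the contraction principle, because $hL<1$. Now (6) and the bound on $\|g_k-f_k\|$ in (12) hold for all $k\ge0$.

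For $k\ge N$, monotonicity gives $\|y_k-\hat x\|\le\|x_k-\hat x\|$. Since $x_k$ is a convex combination of $x_0$ and earlier $y_j$, the sequences $y_k$, $f_k$ and $g_k$ are bounded.

*Step 2: weights.* Put $\tau=1+mt$ and $\omega_k=\tau^{-|k-N+1|}$. Since $mt=4\log N/N<1$ and $2m\le1$,

$$\tau^{N-1}\ge e^{mtN/4}=N,\qquad(1-t)\tau^2\le1 .\tag{13}$$

Also $1-(1-t)\tau\ge(1-m)t$, so (7) gives $\sum_jb_j\tau^j\le1-(1-m)t^\nu$. Together with $\sum_jb_j=1-t^\nu$ and $\tau^{-j}\ge2-\tau^j$, this yields

$$\sum_jb_j\tau^j\le1,\qquad\sum_jb_j(\tau^j-1)\le mt^\nu,\qquad\sum_jb_j\tau^{-j}\ge1-2t^\nu.\tag{14}$$

Let $\mathbf y,\mathbf f,\mathbf g\in\ell^2(\mathbb Z;\mathbb R^n)$ have entries $\omega_ky_k$, $\omega_kf_k$, $\omega_kg_k$ for $k\ge0$, and zero entries for $k<0$.

*Step 3: use of the error bound.* By (6),

$$(T\mathbf y+h\mathbf g)_k=\sum_{j\ge1}b_j\Big(\frac{\omega_k}{\omega_{k-j}}-1\Big)\mathbf y_{k-j},$$

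and $|\omega_k/\omega_{k-j}-1|\le\tau^j-1$. Young's convolution inequality, (14) and Lemma 2 give

$$\|T\mathbf y+h\mathbf g\|\le mt^\nu\|\mathbf y\|\le m\|T\mathbf y\|.$$

Thus $\mathbf u=-T\mathbf y/h$ satisfies $\|\mathbf u-\mathbf g\|\le m\|\mathbf u\|$. By (12), $\|\mathbf g-\mathbf f\|\le(\delta+4m)\|\mathbf f\|$. It follows that $\|\mathbf u\|\le2\|\mathbf f\|/(1-m)\le3\|\mathbf f\|$, and then $\|\mathbf u-\mathbf f\|\le(\delta+7m)\|\mathbf f\|$. Lemma 2 now gives

$$-\langle\mathbf f,S\mathbf y\rangle\ge h\delta m\|\mathbf f\|^2.\tag{15}$$

*Step 4: use of monotonicity.* For $k\ge0$, put

$$\eta_k=2-\sum_{l\ge0,\ l\ne k}b_{|k-l|}\frac{\omega_l}{\omega_k}.$$

Taking $z=1/(1-t)$ in (7) shows that $\sum_{j>k}b_j\le(1-t)^k$. Hence, by (14),

$$0\le\eta_k\le4t^\nu+(1-t)^k.\tag{16}$$

All terms on the left of the next identity are nonnegative, and the sums converge absolutely:

$$\sum_{0\le l<k}b_{k-l}\omega_k\omega_l\langle f_k-f_l,y_k-y_l\rangle+\sum_{k\ge0}\eta_k\omega_k^2\langle f_k,y_k-\hat x\rangle=2\langle\mathbf f,S\mathbf y\rangle-\sum_{k\ge0}\eta_k\omega_k\langle\mathbf f_k,\hat x\rangle .$$

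Combining this with (15), the Cauchy–Schwarz inequality and $h=m/L$, we obtain

$$\|\mathbf f\|\le\frac{LR}{2\delta m^2}\Big(\sum_{k\ge0}\eta_k^2\omega_k^2\Big)^{1/2}.\tag{17}$$

*Step 5: the final estimate.* Let $\Omega^2=\sum_{j\ge0}\tau^{-2j}$. By (13),

$$\sum_{k\ge0}\omega_k^2\le2\Omega^2,\qquad\sum_{k=0}^{N-1}\omega_k^2\ge\frac{\Omega^2}2,\qquad(1-t)^k\omega_k\le\frac{\tau^{-k}}N .$$

Since $1/N\le t\le t^\nu$, (16) shows that the square root in (17) is at most $7t^\nu\Omega$. Therefore

$$\min_{k<N}\|f_k\|\le\frac{\sqrt2\,\|\mathbf f\|}{\Omega}\le\frac{5LR\,t^\nu}{\delta m^2}.$$

By the mean value theorem and $1-\chi^2\ge(1-\delta)/2$,

$$(p-\nu)\log N\le\frac2\pi\cdot\frac{8m\log N}{\sqrt{1-\chi^2}}\le\frac2\pi\sqrt{\frac{1-\delta}2}<\log2 .$$

Hence $t^\nu\le(tN)N^{-\nu}\le8m^{-1}N^{-p}\log N$. Finally, (2), (12) and the choice of $\bar x$ give $\|F(\bar x)\|\le\frac3{1-\delta}\min_{k<N}\|f_k\|$. Substituting the value of $m$ proves (11). □

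**Remark 2.** *Theorem 2 also covers absolute errors $\|g-F(x)\|\le\Delta$. Run Algorithm 2 with any $\delta\in(0,1)$. Either all answers satisfy (2), and (11) holds, or some iterate has $\|F(x_k)\|<\Delta/\delta$. In the latter case, $\|F(\bar x)\|\le(2+1/\delta)\Delta$.*

## 3. Lower Bounds for Constrained and Unconstrained Monotone Equations

In this section, we show that the exponents of Section 2 cannot be improved. The first subsection treats constrained equations and the second treats unconstrained ones. We write $\delta_*=\sqrt{1-\delta^2}$ and regard $\mathbb C^M$ as the real Euclidean space $\mathbb R^{2M}$. Except in Proposition 1, the starting point is $x_0=0$.

### 3.1. First Set of Examples: Constrained Equations

In the first example, the spectral and conjugate gradient parameters of HSS add up to one, and the method repeats its first iteration forever.

**Theorem 3.** *Fix $\kappa,a,\sigma,\varrho$, a finite $r\ge1$, $R>0$ and $L\ge a+3/\kappa$. There is $c>0$ such that, for all sufficiently small $\delta$, some affine $F$ on $\mathbb R^3$, half-space $D$ and $\delta$-oracle satisfy Assumption 1 and have the following property. The initial residual is $\|F(x_0)\|=c\,\delta^{r/(r+1)}$, and for every smaller $Tol$, Algorithm 1 generates $x_k=x_0$ for all $k$.*

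**Proof of Theorem 3.** For small $\varepsilon>0$, put

$$\zeta=\sigma\kappa\big((1+a\kappa)\varepsilon\big)^{1/r},\qquad\eta=1+a\kappa-\zeta,\qquad b=\sqrt{\eta(\eta-\kappa)}.$$

We may assume $\zeta\le\min\{1/2,a\kappa/2\}$, so that $\sqrt{a\kappa/2}\le b\le\eta$. On $\mathbb C$, define

$$F_0(z)=\frac{1-\zeta+ib}{\kappa}z-\varepsilon,\qquad w=\kappa\varepsilon,\qquad\bar g=F_0(w)=\varepsilon(-\zeta+ib).$$

The point

$$\hat z=\frac{\kappa\varepsilon b\,(b+i\zeta)}{(1-\zeta)(b^2+\zeta^2)}$$

satisfies $\langle\bar g,\hat z\rangle=\langle F_0(\hat z),\hat z\rangle=0$ and $|\hat z|\le2\varepsilon$. Hence $u=2F_0(\hat z)/R$ is a real multiple of $\bar g$, and $|u|=O(\varepsilon)$. On $\mathbb C\times\mathbb R$, let

$$F(z,\xi)=\big(F_0(z)-\xi u,\ \langle u,z\rangle\big),\qquad D=\{(z,\xi):\langle\bar g,z\rangle\ge0\}.$$

The mapping $F_0$ is monotone, and the terms containing $u$ form a skew-symmetric operator. Thus $F$ is monotone. For small $\varepsilon$, its Lipschitz constant is at most $(1+b)/\kappa+|u|\le L$, and $\hat x=(\hat z,R/2)\in D$ is a zero of norm at most $R$.

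Let the oracle return $(\bar g,0)$ at $(w,0)$ and exact values elsewhere. Since $|\bar g|\ge\varepsilon b$, its relative error is at most

$$\frac{|\langle u,w\rangle|}{|\bar g|}=\frac{|u|\,|\langle\bar g,w\rangle|}{|\bar g|^2}\le\frac{\kappa\zeta|u|}{b^2}=O(\varepsilon^{1+1/r}).$$

This is at most $\delta$ when $\varepsilon=c\,\delta^{r/(r+1)}$ with a small constant $c$.

We now follow the run, omitting the zero third coordinate. Suppose $x_k=0$ and $d_k=\varepsilon$, as is the case for $k=0$. Then $g_k=-\varepsilon$, and the first trial point is $w$. Since $|\bar g|\le(\zeta+\eta)\varepsilon=(1+a\kappa)\varepsilon$,

$$-\langle\bar g,d_k\rangle=\zeta\varepsilon^2\ge\sigma\kappa\varepsilon^2|\bar g|^{1/r},$$

so $w$ is accepted. It lies outside $D$, and $-\bar g$ is the outer normal of $D$ at $0$. Therefore $x_{k+1}=0$. Finally, $\gamma_k=\varepsilon(\eta+ib)$ gives

$$v_{k+1}=\frac\kappa\eta,\qquad\beta_{k+1}=\frac{b^2}{\eta^2}=1-\frac\kappa\eta .$$

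Hence $d_{k+1}=\varepsilon$, which completes the induction. □

The next theorem limits what any other method can achieve.

**Theorem 4.** *Let $\delta\in(0,1)$, $n\ge8N+9$ and $D=\{x:\|x\|\le R,\ \langle e_1,x\rangle\ge0\}$, where $e_1$ is the first coordinate vector. For every method with $N$ evaluations, there are an affine $F$ and a $\delta$-oracle satisfying Assumption 1 such that $\|F(\bar x)\|\ge\delta LR/2$ with probability at least $1/2$.*

**Proof of Theorem 4.** Let $u$ be a uniformly distributed unit vector in $e_1^\perp$. Put

$$e=\delta_*e_1-\delta u,\qquad\hat x=Ru,\qquad F(x)=L\langle e,x-\hat x\rangle e .$$

The answer $\langle F(x),e_1\rangle e_1$ satisfies (2), and it depends on $u$ only through $\langle u,x\rangle$. Assumption 1 holds, and

$$\|F(x)\|\ge\delta L\big(R-\langle u,x\rangle\big)\qquad\text{for }x\in D.\tag{18}$$

Project the queries and the output onto $e_1^\perp$ and apply the Gram–Schmidt process. Whenever a dependent vector occurs, choose a new orthogonal unit vector by a fixed rule. This gives orthonormal $o_1,\dots,o_{N+1}\in e_1^\perp$, where $o_{j+1}$ is determined by the seed and by $\langle u,o_1\rangle,\dots,\langle u,o_j\rangle$.

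Given these data, the remaining component of $u$ is uniform on a sphere in the orthogonal complement. By induction, $(\langle u,o_j\rangle)_{j\le N+1}$ has the law of $N+1$ coordinates of a uniform unit vector in $\mathbb R^{n-1}$. Hence

$$\mathbb E\langle u,\bar x\rangle^2\le R^2\frac{N+1}{n-1}\le\frac{R^2}8 .$$

By Markov's inequality, $\langle u,\bar x\rangle\le R/2$ with probability at least $1/2$. By Fubini's theorem, the same holds for some fixed $u$. Now apply (18). □

Theorems 1, 3 and 4 show that, for dimension-free methods, HSS has the optimal order of accuracy as $\delta\to0$ when $r=\infty$. For $L\ge a+3/\kappa$, it misses that order for every finite $r$. The value $r=5$ used in the experiments of [3] gives $\delta^{5/6}$.

### 3.2. Second Set of Examples: Unconstrained Equations

Removing the constraint does not restore the convergence of HSS.

**Proposition 1.** *Let $\delta\in(0,1)$, $D=\mathbb C$ and $F(z)=i\ell z$, where $\ell=a\delta/(2a+4)$. There is a $\delta$-oracle for which Algorithm 1, with $Tol=0$ and any $x_0\ne0$, moves farther from the unique solution $0$ at every iteration.*

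**Proof of Proposition 1.** Let the oracle return $\Lambda z$, where $\Lambda=\ell\delta_*(-\delta+i\delta_*)$. Then $|\Lambda-i\ell|=\delta\ell$, so (2) holds.

We have $\gamma_k=(a+\Lambda)s_k$ and $|\Lambda|\le\ell\le a/2$. Hence $0<v_{k+1}\le2/a$ and $\tan\vartheta_k\le1$. By (5) and continuity of the oracle, every line search terminates, and

$$|s_k|\le(1+2/a)\ell|x_k|=\tfrac\delta2|x_k|.$$

Thus $|w_{k+1}|\ge|x_k|/2$ and $0<\lambda_k\le\delta|w_{k+1}|$. Since $\langle n_k,w_{k+1}\rangle=-\delta|w_{k+1}|$, identity (8) gives $|x_{k+1}|^2\ge|x_k|^2+\lambda_k^2$. □

Here the error turns an eigenvalue into the left half-plane by the angle $\arcsin\delta$. The general lower bound does this to many eigenvalues at once.

**Lemma 3.** *Let $\delta\in(0,1)$, $q\in[1/2,1)$ and $N\ge1$. There are a space $E=\mathbb C^M$, a vector $\hat\xi\in E$ of norm $R$, a number $\mu_0$ and operators $B,K$ on $E$ such that*

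*(i) $\frac{\delta_*L}2\big(\frac{1-q}{1+q}\big)^p\le\mu_0\le\frac{9L}{16}$;*

*(ii) $K$ is skew-symmetric, $\|K\|\le L/2$, $\|B-\mu_0I\|\le L/2$, and $\|(B-\mu_0I-K)\xi\|=\delta\|K\xi\|$ for all $\xi\in E$;*

*(iii) $\|\xi-\hat\xi\|\ge q^NR$ for every $\xi$ in the real span of $B\hat\xi,\dots,B^N\hat\xi$.*

**Proof of Lemma 3.** Using principal branches on the unit disc, define

$$\Phi(z)=\frac{\delta_*L}8\cdot\frac{(1-z)^p(1+z)^{2-p}}z,\qquad\mu_0=\Phi(q),\qquad\Lambda(z)=\mu_0-\Phi(z).$$

Part (i) follows from $4\le(1+q)^2/q\le9/2$.

For $z=e^{i\varphi}$ with $0<\varphi<\pi$, the argument of $\Phi(z)$ is

$$\frac{p(\varphi-\pi)}2+\frac{(2-p)\varphi}2-\varphi=-\frac{p\pi}2=-\arccos\delta .$$

On the lower half of the circle it has the opposite sign. Thus, for $|z|=1$,

$$\Lambda(z)=\mu_0+|\Phi(z)|(-\delta\pm i\delta_*),\qquad|\Phi(z)|\le\delta_*L/2.\tag{19}$$

Let $P$ be a polynomial of degree at most $N$ with $P(0)=1$. The function $z^NP(\Lambda(z))$ is holomorphic in the disc and continuous on its closure, and it equals $q^N$ at $z=q$. Let $\pi_q$ be the Poisson probability measure of the point $q$. The Poisson formula and the Cauchy–Schwarz inequality give

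$$\int_{|z|=1}|P(\Lambda(z))|^2\,d\pi_q(z)\ge q^{2N}.\tag{20}$$

By Carathéodory's theorem, some probability measure with finitely many atoms $z_1,\dots,z_M$ on the circle, of masses $\theta_1,\dots,\theta_M$, has the same integrals of $\Lambda^j\bar\Lambda^l$ for $0\le j,l\le N$. It also satisfies (20) for all such $P$. With the signs from (19), put

$$B=\operatorname{diag}\big(\Lambda(z_j)\big),\qquad K=\operatorname{diag}\big(\pm i|\Phi(z_j)|/\delta_*\big),\qquad\hat\xi=R\big(\sqrt{\theta_j}\big)_{j\le M}.$$

Part (ii) follows from (19) and $|-\delta\pm i(\delta_*-1/\delta_*)|=\delta/\delta_*$. In part (iii) we have $\hat\xi-\xi=P(B)\hat\xi$ for a polynomial $P$ as above, so (20) applies. □

**Lemma 4.** *Let $\delta,q,N,\mu_0$ be as in Lemma 3, let $n$ be sufficiently large, and let $D=\mathbb R^n$. For every method with $N$ evaluations, there are a $\mu_0$-strongly monotone affine $F$ and a $\delta$-oracle satisfying Assumption 1 such that $\|\bar x-\hat x\|\ge q^NR/2$ with probability at least $1/2$.*

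**Proof of Lemma 4.** Let $U:E\to\mathbb R^n$ be a uniformly distributed real linear isometry. Put $\hat x=U\hat\xi$ and

$$F(x)=(\mu_0I+UKU^T)(x-\hat x),\qquad G(x)=\mu_0x+U\big[(B-\mu_0I)U^Tx-B\hat\xi\,\big].$$

Since $K$ is skew-symmetric, $F$ is $\mu_0$-strongly monotone and

$$\|F(x)\|^2=\mu_0^2\|x-\hat x\|^2+\|KU^T(x-\hat x)\|^2\le L^2\|x-\hat x\|^2 .$$

In particular, $F$ is $L$-Lipschitz continuous. By Lemma 3(ii),

$$\|G(x)-F(x)\|=\delta\|KU^T(x-\hat x)\|\le\delta_1\|F(x)\|,\qquad\delta_1:=\delta\sqrt{1-\mu_0^2/L^2}<\delta.\tag{21}$$

Let $V_k$ be the real span of $B\hat\xi,\dots,B^k\hat\xi$, with $V_0=\{0\}$, and let $\Pi_k$ be the orthogonal projection onto $V_k$. Consider the run in which the query $x^k$, for $0\le k<N$, is answered by

$$G_k(x^k)=\mu_0x^k+U\big[(B-\mu_0I)\Pi_kU^Tx^k-B\hat\xi\,\big],$$

and call its output $x^N$. The bracket lies in $V_{k+1}$, so $G_k$ depends only on the restriction of $U$ to $V_{k+1}$. By induction, $x^k$ depends only on the seed and the restriction of $U$ to $V_k$.

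Given these data, $U$ maps each unit vector of $V_k^\perp$ to a uniform unit vector in a space of dimension at least $n-N$. The conditional expectation of $\|(I-\Pi_k)U^Tx^k\|^2$ is therefore at most $2M\|x^k\|^2/(n-N)$. Put

$$\varepsilon=q^N\min\Big\{\frac14,\ \frac{(\delta-\delta_1)\mu_0}{2L}\Big\}.$$

If $n\ge N+4M(N+1)/\varepsilon^2$, Markov's inequality and a union bound show that, with probability at least $1/2$,

$$\|(I-\Pi_k)U^Tx^k\|\le\varepsilon\|x^k\|\qquad\text{for }k=0,\dots,N.\tag{22}$$

Fix a $U$ for which (22) has probability at least $1/2$ over the seed. On this event, Lemma 3(iii) gives

$$\|x^k-\hat x\|\ge\|U^Tx^k-\hat\xi\|\ge q^NR-\varepsilon\big(R+\|x^k-\hat x\|\big).$$

Hence $\|x^k-\hat x\|\ge q^NR/2$ for all $k\le N$. It follows that $\|x^k\|\le3q^{-N}\|x^k-\hat x\|\le3q^{-N}\|F(x^k)\|/\mu_0$, and so

$$\|G_k(x^k)-G(x^k)\|\le\tfrac L2\varepsilon\|x^k\|\le(\delta-\delta_1)\|F(x^k)\|.$$

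By (21), all the answers $G_k(x^k)$ then satisfy (2).

Finally, let the oracle answer query number $k$ by $G_k$ if that answer satisfies (2), and by the exact value otherwise. This is a $\delta$-oracle, and on the event (22) it produces the run just analyzed. □

**Theorem 5.** *Let $\delta\in(0,1)$ and $N\ge1$, let $n$ be sufficiently large, and let $D=\mathbb R^n$. For every method with $N$ evaluations, there are an affine $F$ and a $\delta$-oracle satisfying Assumption 1 such that, with probability at least $1/2$,*

$$\|F(\bar x)\|\ge\frac{\sqrt{1-\delta^2}}{32}\,LR\,N^{-p}.$$

**Proof of Theorem 5.** Apply Lemma 4 with $q=1-1/(2N)$. Then $q^N\ge1/2$ and $\mu_0\ge\frac12\delta_*L(4N)^{-p}\ge\frac18\delta_*LN^{-p}$. The claim follows from $\|F(\bar x)\|\ge\mu_0\|\bar x-\hat x\|$. □

**Corollary 1.** *Let $\delta\in(0,1)$, $Q=L/\mu\ge6/\delta_*$ and $0<\varepsilon\le1/4$. Consider the unconstrained problems that satisfy Assumption 1 with a $\mu$-strongly monotone $F$, where $\mu$ is known.*

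*(i) Algorithm 2 with restarts reaches $\|\bar x-\hat x\|\le\varepsilon R$ in $O\big(Q^{1/p}(\log Q)^{4/p}\log(1/\varepsilon)\big)$ evaluations, with a constant depending only on $\delta$.*

*(ii) If a method with $N$ evaluations reaches this accuracy with probability greater than $1/2$ on all these problems, in every dimension, then*

$$N\ge\frac13\Big(\frac{\delta_*Q}2\Big)^{1/p}\log\frac1{2\varepsilon}.$$

**Proof of Corollary 1.** To show (i), note that Algorithm 2 does not use $R$. Strong monotonicity and Theorem 2 give

$$\|\bar x-\hat x\|\le C_\delta Q\,N^{-p}\log^4N\,\|x_0-\hat x\|.$$

A run of length $O(Q^{1/p}(\log Q)^{4/p})$ therefore halves the distance to $\hat x$. Perform $\lceil\log_2(1/\varepsilon)\rceil$ such runs, each starting from the previous output.

To show (ii), put $\omega=(2/(\delta_*Q))^{1/p}\le1/3$ and $q=(1-\omega)/(1+\omega)$. Then $q\ge1/2$, and $\mu_0\ge\mu$ by Lemma 3(i). Lemma 4 forces $q^N\le2\varepsilon$. Since $\log(1/q)\le3\omega$, the bound follows. □

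## 4. Conclusions

The convergence theorem for HSS does not extend to any positive level of relative error. On constrained monotone Lipschitz equations with fixed $R$ and fixed $L\ge a+3/\kappa$, its worst-case attainable accuracy has exact order $\delta^{r/(r+1)}$ as $\delta\to0$. The best order for dimension-free methods is $\delta$. On unconstrained equations every error level below one can be tolerated, and the optimal dimension-free exponent is $\frac2\pi\arccos\delta$.

A factor $\log^4N$ remains between Theorems 2 and 5. Algorithm 2 also stores all its earlier steps and has a large constant in its bound, so we make no claim about its practical speed.
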